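\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short complexity proof for\\ adaptive directional decomposition methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive directional decomposition method of Shi and Wang for nonconvex optimization with a stochastic objective, stochastic equality constraints and bounds. Their main theorem states that, under a strong Mangasarian--Fromovitz condition, the method finds an $\epsilon$-KKT point with high probability using $\tilde O(\epsilon^{-4})$ gradient samples and $\tilde O(\epsilon^{-6})$ constraint samples. Sample-wise smoothness lowers these counts to $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-5})$. We prove this theorem, for the same method and under the same assumptions, from three elementary lemmas. The main step is an explicit bound on the multipliers of the sampled subproblem. These multipliers certify the KKT conditions of the true problem, so neither perturbation theory nor compactness is needed. All constants are explicit, and the deterministic and semi-stochastic bounds follow as well.
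\end{abstract}

\section{Introduction}

We consider the constrained problem
\begin{equation}\label{p}
\min_{x\in\R^d}\ f(x)\qquad\text{s.t.}\qquad c(x)=0,\quad x\ge0,
\end{equation}
in which $f:\R^d\to\R$ and $c:\R^d\to\R^m$ are of class $C^1$ and no convexity is assumed. In applications such as learning under fairness or physical constraints, the two functions are averages,
\[
f(x)=\E_\xi[F(x;\xi)],\qquad c(x)=\E_\zeta[C(x;\zeta)],
\]
and an algorithm sees only samples of $\nabla F$, $\nabla C$ and $C$. Its oracle complexity is the number of evaluations of each kind that it spends to reach an $\epsilon$-KKT point (Definition~\ref{def:kkt}).

Shi and Wang \cite{SW} designed a single-loop method for \eqref{p} that solves one convex quadratic program per iteration and adapts its stepsize and merit parameter. Their main result \cite[Theorems 6 and 7]{SW} bounds its oracle complexity with high probability, for mini-batch and for recursive momentum estimates. The purpose of this paper is to give a short and complete proof of that result.

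\subsection{Related work}

\subsubsection*{Deterministic constraints}
The method of \cite{SW} is related to the orthogonal directions method \cite{STMM} and to first-order sequential quadratic programming (SQP). Berahas et al.\ \cite{BCRZ} analyze SQP for equality constraints through the merit function $f+\rho\|c\|$ with an adaptive weight. Curtis et al.\ \cite{COR} bound its worst-case complexity, and \cite{CRZ} extends the convergence theory to inequalities. Two classical facts about the Mangasarian--Fromovitz constraint qualification (MFCQ) lie behind our argument: it is stable under perturbation \cite{Rob}, and it makes the multipliers bounded \cite{Gau}.

\subsubsection*{Stochastic and noisy constraints}
The exponents $(4,6)$ and $(3,5)$ also occur for stochastic prox-linear methods \cite{TPN,ZX}, where function values must be estimated more accurately than Jacobians. Wu and Grimmer \cite{WG} unify the high-probability theory of several such methods, and Luo et al.\ \cite{Luo} treat variance-reduced estimators through a vector Freedman inequality. For equality constraints alone, Cui et al.\ obtain the exponents $(3,5)$ with an exact penalty method \cite{CSWX1}. With Lipschitz second derivatives they reach $(3,3)$ in expectation \cite{CSWX2}, again by comparing sampled and exact directions.

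Closest to our viewpoint is the noise-tolerant SQP method of Oztoprak and Byrd \cite{OB} for inequality constraints. Their analysis of the regular case uses a uniform bound on the multipliers of the noisy and exact subproblems, which they impose as a hypothesis \cite[Condition 3.11]{OB}. All these works concern other algorithms. We know of no proof of the theorem of \cite{SW} besides the original one.

\subsection{Challenges}

A merit function argument shows that some \emph{sampled} search direction is short, whereas the KKT conditions involve the \emph{true} gradients. To connect the two, \cite{SW} introduces the direction that exact data would have produced. It then proves that the sampled Jacobian inherits MFCQ, compares the two directions by the sensitivity theory of Bonnans and Shapiro \cite{BS}, and bounds the exact multipliers by compactness. The last two steps give unspecified constants. The constant in the comparison cannot be bounded in terms of the constants in the assumptions (Remark~\ref{rm:example}). A separate difficulty is that the batch sizes of the momentum estimator depend on the random trajectory. This is handled in \cite{SW} by two nested concentration arguments.

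\subsection{Contributions}

Our proof never introduces the exact direction. We first show that short feasible steps can move the sampled linearized constraints anywhere in a fixed ball (Lemma~\ref{lm:ball}). Testing the optimality conditions of the sampled subproblem against one such step bounds its multiplier. Testing them against the zero step then controls the merit parameter and complementarity (Lemma~\ref{lm:qp}). The usual descent estimate now yields an approximate KKT point (Theorem~\ref{thm:iter}). Finally, one induction controls the error of both estimators (Lemma~\ref{lm:conc}), and the main result follows (Theorem~\ref{thm:main}).

Table~\ref{tab} compares the two proofs. The only result from optimization theory that we use without proof is the existence of Lagrange multipliers under linear constraints. The exponents are those of \cite{SW}. As by-products, the constants become explicit, $f$ need not be level bounded, and the momentum bound has one logarithmic factor instead of two.

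\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
Task & In \cite{SW} & Here\\
\midrule
Solvability of the sampled subproblem & Lemmas 5, 6, 11, A.2, A.4 & Lemma \ref{lm:ball}\\
Bounded multipliers and merit parameters & Lemmas 7, 10, 12 & Lemma \ref{lm:qp}\\
Comparison with the exact direction & Lemmas 14, B.1, B.2 & not needed\\
Descent & Lemma 13 & Theorem \ref{thm:iter}\\
Sampling errors & Lemmas 15, 16, A.3 & Lemma \ref{lm:conc}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:det} analyzes the method when the errors in its data are small, and Section~\ref{sec:sto} counts the samples that make them small. Section~\ref{sec:end} concludes. The appendices are not used in the proof of the main theorem: they compare our parameters with those of \cite{SW} and treat its two deterministic variants.

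\section{Preliminaries and assumptions}\label{sec:prelim}

Norms are Euclidean for vectors and, unless stated otherwise, spectral for matrices. The matrix $\nabla c(x)\in\R^{d\times m}$ has columns $\nabla c_i(x)$. We write $[x]_j$ for a coordinate of $x$, and $f_k,c_k$ for the values of $f,c$ at the iterate $x_k$.

\begin{definition}\label{def:kkt}
A point $x\ge0$ is an $\epsilon$-KKT point of \eqref{p} if some $\lambda\in\R^m$ and $\mu\in\R^d_{\ge0}$ satisfy
\[
\|\nabla f(x)+\nabla c(x)\lambda-\mu\|\le\epsilon,\qquad \|c(x)\|\le\epsilon,\qquad |\mu^\top x|\le\epsilon .
\]
\end{definition}

The following hypotheses are Assumptions 1, 2 and 5 of \cite{SW}, without level boundedness. They are in force throughout Sections~\ref{sec:det} and~\ref{sec:sto}.

\begin{assumption}\label{as:smooth}
The iterates lie in an open convex set $\mathcal X$. On $\mathcal X$ we have $f\ge f_{\rm low}$, $\|c\|\le M$, $\|\nabla f\|\le L_f$ and $\|\nabla c\|\le L_c$, and the maps $\nabla f$ and $\nabla c$ are Lipschitz with constants $L_g^f$ and $L_g^c$. The constants other than $f_{\rm low}$ are positive.
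\end{assumption}

\begin{assumption}[Strong MFCQ]\label{as:mfcq}
There is $\nu>0$ with the following property. At every $x\ge0$ we have $\|\nabla c(x)\lambda\|\ge\nu\|\lambda\|$ for all $\lambda\in\R^m$, and some unit vector $z$ satisfies $\nabla c(x)^\top z=0$ and $[z]_j\ge\nu$ whenever $[x]_j=0$.
\end{assumption}

The case $x=0$ shows that $\nu\le1$. Fix a threshold $0<\iota\le\nu^2/(8\sqrt d\,L_g^c)$, and for $x\ge0$ let $\hat x$ be obtained by setting to zero all coordinates of $x$ that are at most $\iota$. We understand the Lipschitz bound on $\nabla c$ to apply also to each pair $x_k,\hat x_k$. The same reading is used, without comment, in the proof of \cite[Lemma 5]{SW}. Since $\|x_k-\hat x_k\|\le\sqrt d\,\iota$, it gives
\begin{equation}\label{eq:round}
\|\nabla c(x_k)-\nabla c(\hat x_k)\|\le\nu^2/8 .
\end{equation}
We shall use the constants
\[
r=\frac{\nu^2\iota}{4},\qquad L=1+\max\{L_f,L_c\},\qquad \Lambda=\frac{(L+\iota)^2}{2r},\qquad \delta_0=\min\Big\{\frac{\nu^2}{8},M\Big\}.
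\]

\begin{definition}
Let $0\le\delta\le\delta_0$. Estimates $(g,J,h)$ are $\delta$-accurate at an iterate $x$ if
\[
\|g-\nabla f(x)\|\le\delta,\qquad \|J-\nabla c(x)\|\le\delta,\qquad \|h-c(x)\|\le\delta^2 .
\]
\end{definition}

Such estimates satisfy $\|g\|\le L$, $\|J\|\le L$ and $\|h\|\le2M$.

\section{Adaptive directional decomposition with bounded errors}\label{sec:det}

The arguments of this section are deterministic. We study a single subproblem first and the whole iteration afterwards.

\subsection{The direction subproblem}

Let $x\ge0$ be an iterate and let $(g,J,h)$ be $\delta$-accurate at $x$. For a vector $b\in\R^m$, the search direction solves
\begin{equation}\label{qp}
\min_{s\in\R^d}\ g^\top s+\tfrac12\|s\|^2\qquad\text{s.t.}\qquad J^\top s=-b,\quad x+s\ge0 .
\end{equation}
Our first lemma solves these constraints for every small right-hand side. As in \cite[Lemmas 5 and 6]{SW}, we add a multiple of the MFCQ vector at $\hat x$ to a least-norm solution. Here the least-norm solution also absorbs the rounding and sampling errors, so no MFCQ vector for $J$ has to be constructed.

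\begin{lemma}\label{lm:ball}
If $\|b\|\le r$, there is $u\in\R^d$ with $J^\top u=b$, $x+u\ge0$ and $\|u\|\le\iota$. Its distance from the range of $J$ is at most $2\|b\|/\nu^2$.
\end{lemma}

\begin{proof}
Let $z$ be the vector of Assumption~\ref{as:mfcq} at $\hat x$. By \eqref{eq:round}, $\|J-\nabla c(\hat x)\|\le\nu^2/4\le\nu/4$. Hence $\|J^\top z\|\le\nu^2/4$, and the $m$ singular values of $J$ are at least $3\nu/4$. Put
\[
t=2\|b\|/\nu^2,\qquad y=J(J^\top J)^{-1}(b-tJ^\top z),\qquad u=tz+y .
\]
Then $J^\top u=b$, $\|u-y\|=t$, and
\[
\|y\|\le\frac{4}{3\nu}\Big(\frac{t\nu^2}{2}+\frac{t\nu^2}{4}\Big)=t\nu .
\]
Thus $\|u\|\le2t\le\iota$, which gives $[x+u]_j\ge0$ when $[x]_j>\iota$. When $[x]_j\le\iota$, we have $[\hat x]_j=0$ and so $[u]_j\ge t\nu-\|y\|\ge0$.
\end{proof}

If \eqref{qp} is feasible, it has a unique solution $s$. Its constraints are linear, so there are multipliers $\lambda,\mu$ with
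\begin{equation}\label{kkt}
\mu=g+s+J\lambda\ge0,\qquad \mu^\top(x+s)=0
\end{equation}
(see \cite[Chapter 12]{NW}). The next lemma is the heart of the proof. Its first estimate is a version of the familiar Slater-point bound on multipliers, for which see \cite{NO}.

\begin{lemma}\label{lm:qp}
If $\|b\|\le r/2$, then \eqref{qp} is feasible, and its solution and multipliers satisfy $\|\lambda\|\le\Lambda$ and
\begin{gather}
g^\top s+\|s\|^2\le\Lambda\|b\|,\label{eq:model}\\
\|\nabla f(x)+\nabla c(x)\lambda-\mu\|\le\|s\|+(1+\Lambda)\delta,\qquad 0\le\mu^\top x\le L(1+\Lambda)\|s\|.\label{eq:res}
\end{gather}
\end{lemma}

\begin{proof}
Feasibility follows from Lemma~\ref{lm:ball}. By \eqref{kkt}, every $u\in\R^d$ satisfies
\begin{equation}\label{eq:id}
\mu^\top(x+u)=\mu^\top(u-s)=(g+s)^\top(u-s)+\lambda^\top(J^\top u+b).
\end{equation}
If $\lambda\ne0$, take $u$ from Lemma~\ref{lm:ball} with $J^\top u=-r\lambda/\|\lambda\|$. The left side of \eqref{eq:id} is nonnegative, and the last term is at most $-r\|\lambda\|/2$. Since $4y_1^\top y_2\le\|y_1+y_2\|^2$ for all vectors $y_1,y_2$,
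\[
\tfrac r2\|\lambda\|\le(g+s)^\top(u-s)\le\tfrac14\|g+u\|^2\le\tfrac14(L+\iota)^2 .
\]
Thus $\|\lambda\|\le\Lambda$. Next, $u=0$ in \eqref{eq:id} gives
\[
0\le\mu^\top x=\lambda^\top b-g^\top s-\|s\|^2 .
\]
This proves \eqref{eq:model}. It also proves the bound on $\mu^\top x$, because $\|b\|=\|J^\top s\|\le L\|s\|$. The remaining bound follows from
\[
\nabla f(x)+\nabla c(x)\lambda-\mu=(\nabla f(x)-g)+(\nabla c(x)-J)\lambda-s.\qedhere
\]
\end{proof}

\begin{remark}\label{rm:example}
The direction itself can be much more sensitive to errors than \eqref{eq:res} suggests. For $0<t\le1$ let $\bar x=(0,0,1)$ and
\[
f(x)=[x]_1+[x]_2+\tfrac12\|x-\bar x\|^2,\qquad c(x)=[x]_1-[x]_2+t([x]_3-1).
\]
Assumption~\ref{as:mfcq} holds with $\nu=1/\sqrt6$ and $z$ proportional to $(1,1+t,1)$. On a bounded $\mathcal X$, Assumption~\ref{as:smooth} holds uniformly in $t$. At $\bar x$, with exact $g$ and $J$, the choice $b=0$ gives $s=0$. The choice $b=-t^2$ gives $s=(0,0,t)$, with $\lambda=-1$ and $\mu=(0,2,0)$. An error of order $t^2$ in the constraint value can therefore move the direction by $t$. Hence the Lipschitz constant in \cite[Lemma 14]{SW} is not controlled by the constants in the assumptions.
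\end{remark}

\subsection{Iteration complexity}

We now state the method of Shi and Wang.

\begin{algorithm}[H]
\caption{Stochastic adaptive directional decomposition \cite[Algorithm 3]{SW}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\ge0$, $\rho_{-1}>0$, $\tau\in(0,1)$, $0<\vartheta\le\min\{1,r/(4M)\}$.
\FOR{$k=0,1,\ldots$}
\STATE Form estimates $(g_k,J_k,h_k)$ of $(\nabla f,\nabla c,c)$ at $x_k$.
\STATE Let $s_k$ solve \eqref{qp} with $(x,g,J,b)=(x_k,g_k,J_k,\vartheta h_k)$.
\STATE Set $\displaystyle\rho_k=\max\Big\{\rho_{k-1},\frac{g_k^\top s_k+\frac12\|s_k\|^2}{\vartheta\|h_k\|}\Big\}$ and $\displaystyle\eta_k=\min\Big\{1,\frac{\tau}{L_g^f+\rho_k(L_g^c+1)}\Big\}$.
\STATE Set $x_{k+1}=x_k+\eta_ks_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{SW} the objective of the subproblem is written as $\frac12\|s+g_k+J_kw_k\|^2$ with $J_k^\top J_kw_k=\vartheta h_k$. On the feasible set this differs from ours by a constant. To define the iteration for all data, we put $s_k=0$ if \eqref{qp} is infeasible, and $\rho_k=\rho_{k-1}$ if $h_k=0$. All iterates are nonnegative because $\eta_k\le1$. Define
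\begin{gather*}
\bar\rho=\max\{\rho_{-1},\Lambda\},\qquad \eta_{\min}=\min\Big\{1,\frac{\tau}{L_g^f+\bar\rho(L_g^c+1)}\Big\},\\
\kappa_1=\frac{4}{(1-\tau)\eta_{\min}}\max\Big\{f_0-f_{\rm low}+\bar\rho M,\ \frac{2(1+\bar\rho)^2}{1-\tau}\Big\},\qquad
\kappa=\frac{L(1+\Lambda)(1+\sqrt{\kappa_1})}{\vartheta}.
\end{gather*}
The descent estimate in the next proof is the standard one, as in \cite{BCRZ} and \cite[Lemma 13]{SW}.

\begin{theorem}[Iteration complexity of Algorithm~\ref{alg}]\label{thm:iter}
Suppose that $(g_k,J_k,h_k)$ is $\delta$-accurate at $x_k$ for $0\le k<K$. Then these $K$ subproblems are feasible and
\begin{equation}\label{eq:sum}
\sum_{k<K}\|s_k\|^2\le\kappa_1(1+K\delta^2).
\end{equation}
If $k<K$ minimizes $\|s_k\|$, then $x_k$ is a $\kappa(K^{-1/2}+\delta)$-KKT point of \eqref{p}.
\end{theorem}

\begin{proof}
Since $\|\vartheta h_k\|\le2\vartheta M\le r/2$, Lemma~\ref{lm:qp} applies at each of these iterations. By \eqref{eq:model} we have $\rho_k\le\bar\rho$, and hence $\eta_k\ge\eta_{\min}$. The update rules give
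\begin{equation}\label{eq:three}
\begin{gathered}
\|h_k+\eta_kJ_k^\top s_k\|\le(1-\eta_k\vartheta)\|h_k\|,\qquad g_k^\top s_k+\tfrac12\|s_k\|^2\le\rho_k\vartheta\|h_k\|,\\
\eta_k(L_g^f+\rho_kL_g^c)\le\tau,
\end{gathered}
\end{equation}
where the second inequality comes from \eqref{eq:model} if $h_k=0$. Smoothness, $\delta$-accuracy and the first inequality yield
\begin{align*}
f_{k+1}-f_k&\le\eta_kg_k^\top s_k+\eta_k\delta\|s_k\|+\tfrac12L_g^f\eta_k^2\|s_k\|^2,\\
\|c_{k+1}\|-\|c_k\|&\le-\eta_k\vartheta\|h_k\|+2\delta^2+\eta_k\delta\|s_k\|+\tfrac12L_g^c\eta_k^2\|s_k\|^2 .
\end{align*}
Let $\Phi_k=f_k-\rho_{k-1}(M-\|c_k\|)$. Using in turn $\rho_k\ge\rho_{k-1}$, the rest of \eqref{eq:three}, and Young's inequality, we get
\begin{align*}
\Phi_{k+1}-\Phi_k&\le f_{k+1}-f_k+\rho_k(\|c_{k+1}\|-\|c_k\|)\\
&\le-\frac{1-\tau}{2}\eta_k\|s_k\|^2+(1+\bar\rho)\eta_k\delta\|s_k\|+2\bar\rho\delta^2\\
&\le-\frac{1-\tau}{4}\eta_{\min}\|s_k\|^2+\frac{2(1+\bar\rho)^2}{1-\tau}\delta^2 .
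\end{align*}
As $\Phi_0\le f_0$ and $\Phi_K\ge f_{\rm low}-\bar\rho M$, summation gives \eqref{eq:sum}.

The shortest direction therefore satisfies $\|s_k\|\le\sqrt{\kappa_1}(K^{-1/2}+\delta)$. From $\vartheta h_k=-J_k^\top s_k$ we get $\|c_k\|\le L\|s_k\|/\vartheta+\delta^2$. Together with \eqref{eq:res}, this bounds all three residuals in Definition~\ref{def:kkt} by $L(1+\Lambda)(\|s_k\|+\delta)/\vartheta\le\kappa(K^{-1/2}+\delta)$.
\end{proof}

With exact data we may take $\delta=0$, and $\lceil\kappa^2\epsilon^{-2}\rceil$ iterations suffice.

\section{Stochastic adaptive directional decomposition}\label{sec:sto}

It remains to produce $\delta$-accurate estimates. The hypotheses on the oracles are Assumptions 7 and 8 of \cite{SW}. The second is needed only for recursive momentum.

\begin{assumption}\label{as:noise}
At each $x\in\R^d$, the samples $\nabla F(x;\xi)$, $\nabla C_i(x;\zeta)$ and $C(x;\zeta)$ have means $\nabla f(x)$, $\nabla c_i(x)$ and $c(x)$. Almost surely they lie within distances $\sigma_f$, $\sigma_c$ and $\sigma_v$ of these means, respectively.
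\end{assumption}

\begin{assumption}[Sample-wise smoothness]\label{as:sws}
Almost surely, the maps $\nabla F(\cdot;\xi)$, $\nabla C_i(\cdot;\zeta)$ and $C_i(\cdot;\zeta)$ are Lipschitz with constants $L_g^f$, $L_g^c$ and $L_c$, respectively.
\end{assumption}

\subsection{Mini-batch and recursive momentum estimates}

Let $G(x;\omega)$ be any one of the three oracles and let $\bar G(x)$ be its mean. Its noise bound $\sigma$, its Lipschitz constant $H$ and the required accuracy $\Delta$ are listed below. In this section matrices carry the Frobenius norm, which is Euclidean and dominates the spectral norm.
\[
\begin{array}{ccccc}
\toprule
\text{estimate }Y_k & G & \sigma & H & \Delta\\
\midrule
g_k & \nabla F & \sigma_f & L_g^f & \delta\\
J_k & \nabla C & \sqrt m\,\sigma_c & \sqrt m\,L_g^c & \delta\\
h_k & C & \sigma_v & \sqrt m\,L_c & \delta^2\\
\bottomrule
\end{array}
\]
Iteration $k$ draws $B_k\ge1$ fresh independent samples $\omega_{k,i}$, where $B_k$ may depend on the earlier iterations. We let $Y_0$ be the average of the $G(x_0;\omega_{0,i})$ and, for a fixed $\alpha\in(0,1]$,
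\begin{equation}\label{eq:est}
Y_k=\frac1{B_k}\sum_{i=1}^{B_k}\Big[G(x_k;\omega_{k,i})+(1-\alpha)\big(Y_{k-1}-G(x_{k-1};\omega_{k,i})\big)\Big],\qquad k\ge1 .
\end{equation}
These are the two estimators used in \cite{SW}: $\alpha=1$ gives the mini-batch average, and $\alpha<1$ gives recursive momentum \cite{CO}. When $\alpha=1$, all terms containing $H$ are omitted. Following \cite{SW}, we let the batch grow with the length of the last step. For $\ell>0$ we require
\begin{equation}\label{eq:batch}
B_0\ge\frac{2\ell\sigma^2}{\Delta^2},\qquad B_k\ge\frac{2\ell a_k^2}{\alpha\Delta^2},\quad\text{where}\quad a_k=\alpha\sigma+2(1-\alpha)H\|x_k-x_{k-1}\|\quad(k\ge1).
\end{equation}
We control the error through the hyperbolic cosine of its norm. This device comes from the theory of vector martingales; see Pinelis \cite{Pin} and also \cite{KS}.

\begin{lemma}\label{lm:conc}
Suppose that Assumption~\ref{as:noise} and \eqref{eq:batch} hold, and that Assumption~\ref{as:sws} holds if $\alpha<1$. Then $\mathbb P\big(\|Y_k-\bar G(x_k)\|>\Delta\big)\le2e^{-\ell}$ for every $k\ge0$.
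\end{lemma}

\begin{proof}
If $y$ is a fixed vector and $U$ is a centered random vector with $\|U\|\le a$, then
\begin{equation}\label{eq:cosh}
\E\cosh\|y+U\|\le\cosh\|y\|\cosh a\le e^{a^2/2}\cosh\|y\| .
\end{equation}
Indeed, $\|y+U\|^2\le Q:=\|y\|^2+a^2+2\langle y,U\rangle$. The variable $Q$ lies between $(\|y\|-a)^2$ and $(\|y\|+a)^2$, and its mean is their midpoint. The function $\cosh\sqrt q=\sum_nq^n/(2n)!$ is increasing and convex for $q\ge0$. So the expectation in \eqref{eq:cosh} is at most the average of the two values $\cosh(\|y\|\pm a)$, which is $\cosh\|y\|\cosh a$.

Put $D_k=Y_k-\bar G(x_k)$ and $V=\Delta^2/(2\ell)$. We prove by induction that
\begin{equation}\label{eq:mgf}
\E\cosh(t\|D_k\|)\le e^{t^2V/2}\qquad\text{for all }t\ge0 .
\end{equation}
For $k=0$, apply \eqref{eq:cosh} once for each sample, with $a=t\sigma/B_0$, and use $\sigma^2/B_0\le V$. For $k\ge1$, write $N_i=G(\cdot;\omega_{k,i})-\bar G$. Then \eqref{eq:est} reads
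\[
D_k=(1-\alpha)D_{k-1}+\frac1{B_k}\sum_{i=1}^{B_k}U_i,\qquad U_i=\alpha N_i(x_k)+(1-\alpha)\big(N_i(x_k)-N_i(x_{k-1})\big).
\]
Condition on all samples drawn before iteration $k$. This fixes $D_{k-1}$, $x_{k-1}$, $x_k$ and $B_k$. The $U_i$ are then independent and centered. They satisfy $\|U_i\|\le a_k$, since $N_i$ is $2H$-Lipschitz when $\alpha<1$. Applying \eqref{eq:cosh} once for each sample and using $a_k^2/B_k\le\alpha V$, we find
\[
\E\big[\cosh(t\|D_k\|)\,\big|\,\text{past}\big]\le e^{t^2\alpha V/2}\cosh\big(t(1-\alpha)\|D_{k-1}\|\big).
\]
Take expectations and apply the induction hypothesis at $t(1-\alpha)$. Since $\alpha+(1-\alpha)^2\le1$, this proves \eqref{eq:mgf}. Finally, Markov's inequality with $t=\Delta/V$ gives $\mathbb P(\|D_k\|>\Delta)\le2e^{t^2V/2-t\Delta}=2e^{-\ell}$.
\end{proof}

\subsection{Oracle complexity}

We can now prove the main theorem. The choice $p=\epsilon$ gives \cite[Theorems 6 and 7]{SW}; Appendix~\ref{app:param} compares the parameters in detail.

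\begin{theorem}[Oracle complexity of Algorithm~\ref{alg}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, let $\epsilon,p\in(0,1)$, and put
\[
\delta=\min\{\delta_0,\epsilon/(2\kappa)\},\qquad K=\lceil\delta^{-2}\rceil=O(\epsilon^{-2}),\qquad \ell=\log(6K/p).
\]
Run $K$ iterations of Algorithm~\ref{alg} with the estimates \eqref{eq:est} and the smallest batches allowed by \eqref{eq:batch}. In each of the two cases below, with probability at least $1-p$, the iterate with the shortest direction is an $\epsilon$-KKT point of \eqref{p} and the numbers of evaluations of $\nabla F$, $\nabla C$ and $C$ are as stated.
\begin{enumerate}
\item[(i)] Mini-batch, with $\alpha=1$: they are $O(\ell\epsilon^{-4})$, $O(\ell\epsilon^{-4})$ and $O(\ell\epsilon^{-6})$.
\item[(ii)] Recursive momentum, with $\alpha=\delta$ and under Assumption~\ref{as:sws}: they are $O(\ell\epsilon^{-3})$, $O(\ell\epsilon^{-3})$ and $O(\ell\epsilon^{-5})$.
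\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:conc} and a union bound over three oracles and $K$ iterations, all estimates are $\delta$-accurate with probability at least $1-6Ke^{-\ell}=1-p$. On this event Theorem~\ref{thm:iter} gives an $\epsilon$-KKT point, since $\kappa(K^{-1/2}+\delta)\le2\kappa\delta\le\epsilon$. As $\eta_k\le1$ and $K\delta^2\le2$, it also gives $\sum_{k=1}^{K-1}\|x_k-x_{k-1}\|^2\le3\kappa_1$. Hence, for each oracle,
\[
\sum_{k<K}B_k\le K+\frac{2\ell}{\Delta^2}\Big[\sigma^2+2K\alpha\sigma^2+\frac{24(1-\alpha)^2H^2\kappa_1}{\alpha}\Big].
\]
The bracket is $O(\delta^{-2})$ for $\alpha=1$ and $O(\delta^{-1})$ for $\alpha=\delta$. Each sample costs at most two evaluations. Substituting $\Delta=\delta$ for the gradients and $\Delta=\delta^2$ for the constraint values gives the stated counts.
\end{proof}

\begin{remark}
An oracle that is exact needs one call per iteration, and the proof is otherwise unchanged. With deterministic constraints, the method thus uses $O(\epsilon^{-2})$ evaluations of $c$ and $\nabla c$, together with $O(\ell\epsilon^{-4})$ or $O(\ell\epsilon^{-3})$ evaluations of $\nabla F$. These are the semi-stochastic bounds of \cite[Remarks 3 and 4]{SW}.
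\end{remark}

\section{Conclusion}\label{sec:end}

We have derived the complexity bounds of Shi and Wang from the optimality conditions of the subproblem that their algorithm actually solves. The constraint qualification enters once, to show that short feasible steps cover a ball of right-hand sides. The identity \eqref{eq:id} turns this into bounds on the multipliers, the merit parameter and the KKT residual. Since Theorem~\ref{thm:iter} asks only for accurate data, it applies without change to other estimators.

\appendix

\section{The parameters of Shi and Wang}\label{app:param}

\paragraph{Algorithmic parameters.}
The threshold in \cite{SW} is $\iota=\nu^5/\big(24\sqrt d\,L_cL_g^c(\nu^2+L_c^2)\big)$. It is admissible here because $L_c\ge\nu$. With $\bar a=\min\{2,\iota\}$, the conditions imposed in \cite[Section 4]{SW} imply
\[
\tau<\frac12,\qquad \vartheta\le1,\qquad \vartheta\le\frac{\bar a(\nu/2)^3}{4ML_c}\le\frac{r}{8M}.
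\]
So Algorithm~\ref{alg} allows every choice made there. The range $\epsilon\ge1$ needs no proof, since the claimed probability is $1-\epsilon$.

\paragraph{Tolerances and batches.}
The proof of Theorem~\ref{thm:main} gives an $\epsilon$-KKT point for any positive $\delta\le\min\{\delta_0,\epsilon/(2\kappa)\}$, any $K\ge(2\kappa/\epsilon)^2$ and any batches satisfying \eqref{eq:batch}. The orders of the counts persist, up to logarithms, if $\delta=\Theta(\epsilon)$, $K=\Theta(\epsilon^{-2})$ and the batches exceed the smallest ones by a factor $O(\ell)$.

In \cite{SW} the tolerances and $K$ have these orders. They are defined through a multiplier bound $\kappa_\mu$ that is only shown to exist and may be enlarged. Once $\kappa_\mu$ is large enough they meet our conditions, and the batches of \cite{SW} satisfy \eqref{eq:batch} with $p=\epsilon$.

The one exception is the momentum batch for constraint values, which has two apparent misprints. In the notation of \cite{SW}, the denominator of $B_0^v$ should be $\bar\epsilon_v^4$ rather than $\bar\epsilon_v^2$, and $L_c^2$ in $B_k^v$ should be $mL_c^2$. The proof of \cite[Lemma 16]{SW} needs both corrections too, and neither changes the orders in $\epsilon$.

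\section{The deterministic variants}\label{app:det}

Algorithms 1 and 2 of \cite{SW} use exact data $(g_k,J_k,h_k)=(\nabla f(x_k),\nabla c(x_k),c_k)$ and the same rule for $\rho_k$ as Algorithm~\ref{alg}, but other directions and stepsizes. We derive their $O(\epsilon^{-2})$ iteration bounds \cite[Theorems 2 and 4]{SW}. For $\delta=0$, the proof of \eqref{eq:sum} uses only \eqref{eq:three}, an upper bound on $\rho_k$ and a positive lower bound on $\eta_k$. Once these are checked, $\sum_k\|s_k\|^2$ is bounded and $\min_{k<K}\|s_k\|=O(K^{-1/2})$.

\subsection{Equality-constrained case}

In \cite[Algorithm 1]{SW} there are no bounds, and Assumption~\ref{as:mfcq} is replaced by its singular value condition on $\mathcal X$. One is given matrices $A_k$ with $\|A_k\|\le\bar\beta$ such that $S_k=J_k^\top J_kA_k$ is symmetric with eigenvalues at least $\vartheta>0$. The direction and stepsize are
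\begin{gather*}
s_k=-g_k-J_k\lambda_k,\qquad \lambda_k=A_kc_k-(J_k^\top J_k)^{-1}J_k^\top g_k,\\
\eta_k=\min\big\{\tau/(L_g^f+\rho_kL_g^c),\ 1/\|S_k\|\big\}.
\end{gather*}
Then $J_k^\top s_k=-S_kc_k$ and $g_k^\top s_k+\|s_k\|^2=\lambda_k^\top S_kc_k$. Moreover $\|S_k\|\le L_c^2\bar\beta$ and $\|\lambda_k\|\le\bar\beta M+L_f/\nu$. These relations give \eqref{eq:three} and the bounds on $\rho_k$ and $\eta_k$. The residuals are $\|g_k+J_k\lambda_k\|=\|s_k\|$ and $\|c_k\|\le L_c\|s_k\|/\vartheta$, so $O(\epsilon^{-2})$ iterations suffice.

\subsection{General constrained case}

In \cite[Algorithm 2]{SW}, the direction solves \eqref{qp} with $b=b_k:=J_k^\top J_kw_k$, where $(w_k,v_k)$ solves
\begin{equation}\label{eq:normal}
\min_{w,v}\ \|c_k-J_k^\top J_kw\|\qquad\text{s.t.}\qquad J_k^\top v=0,\quad\|v\|\le\|c_k\|,\quad x_k-J_kw+v\ge0 .
\end{equation}
The stepsize is $\eta_k=\min\{1,\tau/(L_g^f+\rho_kL_g^c)\}$. Let $0<\vartheta\le\min\{\nu^2/2,r/M\}$. This includes the range in \cite[Lemma 6]{SW}, where $\vartheta\le\bar a\nu^2/(4M)$ and the proof tacitly takes $M\ge1$.

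Apply Lemma~\ref{lm:ball} with $b=-\vartheta c_k$, and write the resulting step as $u=-J_kw+v$ with $J_k^\top v=0$. Then $J_k^\top J_kw=\vartheta c_k$ and $\|v\|\le2\vartheta\|c_k\|/\nu^2\le\|c_k\|$. So $(w,v)$ is feasible for \eqref{eq:normal}, and therefore
\[
\|c_k-b_k\|\le(1-\vartheta)\|c_k\|,\qquad \vartheta\|c_k\|\le\|b_k\|\le2\|c_k\| .
\]
By convexity of the norm, this gives the first inequality of \eqref{eq:three}. The step $v_k-J_kw_k$ is feasible for \eqref{qp} and has norm at most $\|c_k\|+\|b_k\|/\nu\le3\|c_k\|/\nu$. Comparing $s_k$ with it gives
\[
g_k^\top s_k+\tfrac12\|s_k\|^2\le\frac3\nu\Big(L_f+\frac{3M}{2\nu}\Big)\|c_k\| .
\]
The rest of \eqref{eq:three} and the bounds on $\rho_k$ and $\eta_k$ follow. Hence, for $\epsilon\in(0,1)$, within $O(\epsilon^{-2})$ iterations we have
\[
L\|s_k\|\le\min\{r/2,\ \vartheta\epsilon/(1+\Lambda)\}.
\]
At such an iteration $\|b_k\|\le L\|s_k\|\le r/2$, so \eqref{eq:res} holds with $\delta=0$. Since also $\|c_k\|\le\|b_k\|/\vartheta\le\epsilon$, the point $x_k$ is an $\epsilon$-KKT point of \eqref{p}.

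\end{document}
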